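# The Logarithmic Price of Rank: Optimal Query Complexity of Equilibrium Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank makes approximate Nash equilibria cheaper to learn from noisy payoffs, but by exactly how much? For bounded $n\times m$ zero-sum games of rank at most $r$, the best known general bound that is linear in $n+m$ is $C_r(n+m)\varepsilon^{-(4r+6)}\log(c_r/\delta)$. We reduce it to $O((n+m)\varepsilon^{-2}\log(r/\delta))$ with a universal constant. We then determine the minimax number of Gaussian payoff queries jointly in all five parameters:

$$\Theta\left(\frac{n+m}{\varepsilon^2}\,\log\frac{\min\{r,\ \varepsilon^{-1}\log(e\min\{n,m\})\}}{\delta}\right).$$

Thus rank enters only through its logarithm, and it stops mattering at an explicit threshold. The algorithm solves small random subgames recursively, combines their solutions through approximate Radon points, and spreads the budget of a single verification over many rounds. One policy attains the same rate in expectation without knowing the rank and is correct on every bounded game.

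## 1 Introduction

Consider a zero-sum game whose payoff matrix can be accessed only through noisy observations of single entries. Anonymous (2026) compared two tasks in this model. *Verification* tests a given strategy pair and, with a constant-factor accuracy margin, takes $O((n+m)\varepsilon^{-2}\log(1/\delta))$ queries. *Discovery* must produce an $\varepsilon$-equilibrium with probability $1-\delta$. At fixed accuracy and confidence, that paper shows that discovery needs $\Omega(n\log\log n)$ queries on general $n\times n$ games and $\Theta(n)$ queries on games of fixed rank.

The low-rank guarantee weakens quickly as accuracy or rank varies. It is sharp at rank one, loses logarithms of $1/\varepsilon$ at rank two, and scales as $\varepsilon^{-(4r+6)}$ at rank $r$. Generic self-play has the right exponent $\varepsilon^{-2}$ but pays a factor $\log(n+m)$ (Bai et al., 2022). *Can linear dependence on the number of actions and the optimal dependence on accuracy hold together at every rank, and what must be paid for the rank itself?*

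We show that they can, and that the price is $\log r$.

**Theorem 1.1 (Joint minimax law).** *Let $(n,m)\ne(1,1)$, $1\le r\le\min\{n,m\}$, $0<\varepsilon\le1/8$ and $0<\delta\le1/4$. Put*

$$h=h(r)=\min\{r,\ \varepsilon^{-1}\log(e\min\{n,m\})\}.$$

*The minimax expected cost of discovery on games of rank at most $r$ is*

$$\mathcal M_r(n,m,\varepsilon,\delta)=\Theta\big((n+m)\,\varepsilon^{-2}\log(h/\delta)\big).$$

*The constants are universal, and the upper bound holds with a deterministic query cap.*

**Main contributions.**

- **Optimal accuracy at every rank.** We replace the factor $C_r\varepsilon^{-(4r+6)}\log(c_r/\delta)$ by $C\varepsilon^{-2}\log(r/\delta)$ (Theorem 4.1). No logarithm of $1/\varepsilon$ or of $n+m$ remains. This improves the known rate already at rank two.
- **A matching lower bound in the rank.** The factor $\log r$ is necessary until $r$ reaches $\varepsilon^{-1}\log(e\min\{n,m\})$ (Theorem 3.1). Beyond that threshold, a rank promise does not change the order of the complexity.
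- **Adaptation at constant cost.** The optimal expected rate is attainable without any knowledge of the rank (Corollary 5.1).

**Connection to open problems.** Anonymous (2026) closes by asking for the optimal joint dependence on rank and accuracy. Theorem 1.1 answers this question. Its full-rank endpoint also shows that the $n\log\log n$ lower bound of that paper is tight. We do not address the instance-dependent question of Maiti (2025).

## 2 Problem Setup and Verification

### 2.1 Observation Model and Objective

The matrix $A\in[-1,1]^{n\times m}$ is unknown, and the row player maximizes. A query to $(i,j)$ returns $A_{ij}$ plus fresh standard Gaussian noise. Write $k=n+m$ and $\mu=\min\{n,m\}$. Logarithms are natural.

A pair $(x,y)\in\Delta_n\times\Delta_m$ is an *$\varepsilon$-equilibrium* if neither player gains more than $\varepsilon$ by deviating. Its gap is

$$\mathrm{Gap}(x,y)=\max_i(Ay)_i-\min_j(x^\top A)_j.$$

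A pair of gap at most $\varepsilon$ is an $\varepsilon$-equilibrium, and an $\varepsilon$-equilibrium has gap at most $2\varepsilon$.

A policy is *correct* on a game if it stops almost surely and returns an $\varepsilon$-equilibrium with probability at least $1-\delta$. The quantity $\mathcal M_r$ is the infimum of the worst-case expected query count on games of rank at most $r$, over policies correct on all such games.

We treat the two players together. Let $\mathcal A$ be the set of all $k$ rows and columns. A *point* is a triple $z=(x,y,v)\in\Delta_n\times\Delta_m\times[-1,1]$. The *gains* of row $i$ and column $j$ at $z$ are

$$g_i(z)=(Ay)_i-v,\qquad g_j(z)=v-(x^\top A)_j .$$

Gains lie in $[-2,2]$. If all are at most $\xi$, then $\mathrm{Gap}(x,y)\le2\xi$. The $g_a$ are linear forms in $z$, and they span a space of dimension at most $2\operatorname{rank}(A)+1$.

One query gives an unbiased *sample* of a gain. For row $i$, draw $j\sim y$, query $(i,j)$ and subtract $v$. Columns are symmetric.

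### 2.2 Fixed-Candidate Verification

The following known result is our benchmark. We use it only for adaptation.

**Lemma 2.1 (Anonymous, 2026, Lemma 2.1).** *For $0<\varepsilon\le1/4$ and $0<\alpha<1/4$, a given pair can be tested with at most $Ck\varepsilon^{-2}\log(1/\alpha)$ fresh queries. A pair that is not an $\varepsilon$-equilibrium is accepted with probability at most $\alpha$. A pair of gap at most $\varepsilon/4$ is accepted with probability at least $1-\alpha$.*

For example, one can find near-best responses by median elimination (Even-Dar et al., 2006), estimate both best-response values to within $\varepsilon/8$, and accept when the estimated gap is at most $\varepsilon/2$.

## 3 Lower Bound: The Cost of Rank

**Theorem 3.1 (Rank-sensitive lower bound).** *There is a universal $c>0$ such that, for the parameters of Theorem 1.1,*

$$\mathcal M_r(n,m,\varepsilon,\delta)\ge ck\varepsilon^{-2}\log(h/\delta).$$

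**Proof idea. Step 1: an equilibrium reveals many signs.** Divide the rows into $s$ groups. Each group consists of copies of one vector and copies of its negative, up to a common shift. In some groups, one hidden row receives a bonus of order $\varepsilon$. The rank is at most $s+1$, however many rows there are. We choose the columns so that every $\varepsilon$-equilibrium reveals the sign of every hidden row.

**Step 2: the signs share one error budget.** A typical group must be decoded with error $O(\delta/s)$. A constant fraction of the groups contain no hidden row, and searching those groups costs $\Omega(\varepsilon^{-2}\log(s/\delta))$ queries per row. Appendix B gives the proof.

## 4 Upper Bound: Recursive Screening

**Theorem 4.1 (A solver with logarithmic rank dependence).** *There are universal constants $C,R_0$ and a procedure $\mathsf{Solve}(A,\xi,R)$, defined for $0<\xi\le1$ and integers $R\ge R_0$, with the following properties. On every game it returns a point after at most $Ck\xi^{-2}\log R$ queries. If*

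$$\min\{\operatorname{rank}(A),\ \xi^{-1}\log(e\mu)\}\le R, \tag{H}$$

*then with probability at least $1-1/R$ all gains at that point are at most $\xi$.*

Taking $\xi=\varepsilon/2$ and $R=\lceil\max\{R_0,2h,1/\delta\}\rceil$ gives the upper bound of Theorem 1.1. Together with Theorem 3.1, this proves that theorem.

**Table 1: Query costs, divided by $k$ and with universal constants omitted.** Earlier bounds are from Anonymous (2026) and, in the last row, Bai et al. (2022). Here $\ell=\log(2/\varepsilon)$.

| Class | Earlier upper bound | Minimax rate (this paper) |
|---|---|---|
| Rank $\le1$ | $\varepsilon^{-2}\log(1/\delta)$ | unchanged |
| Rank $\le2$ | $\varepsilon^{-2}\ell^3\log(\ell/\delta)$ | $\varepsilon^{-2}\log(1/\delta)$ |
| Rank $\le r\le\varepsilon^{-1}\log(e\mu)$ | $C_r\varepsilon^{-(4r+6)}\log(c_r/\delta)$ | $\varepsilon^{-2}\log(r/\delta)$ |
| Larger rank bounds | $\varepsilon^{-2}\log(k/\delta)$ | $\varepsilon^{-2}\log\frac{\log(e\mu)}{\varepsilon\delta}$ |

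**Proof idea.** The solver maintains a working set of actions and recursively solves subgames containing it. Each subgame has a $1/\mathrm{poly}(R)$ fraction of the actions, so polynomially many recursive calls are affordable. An action is a *violator* if its gain exceeds $\xi/4$.

**Step 1: make violators few.** Standard sampling bounds allow the solution of a random subgame to have $\mathrm{poly}(R)\log k$ violators. A union bound over them would cost $\log\log k$. Two independent solutions, however, share only $\mathrm{poly}(R)$ violators in expectation. At a Radon point of several solutions, each gain is at most its second-largest value among those solutions. We learn an approximate Radon point from noisy samples and obtain a point with $\mathrm{poly}(R)$ violators.

**Step 2: make violations moderate.** A rough scan finds actions with very large gains and adds them to the working set. In a sequence of such rounds, each action is badly violated at most once. A second Radon point removes all of these isolated violations.

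**Step 3: share one accurate scan.** We generate a sequence of points and give each only a fraction of the verification budget. An action joins the working set when its accumulated estimated gain becomes large. Step 1 limits the number of actions whose estimates must be accurate. Step 2 limits the gain in the round in which an action is caught. The average of the sequence has small gains everywhere. Appendices C and D give the proof.

**Remark 4.2 (Binary feedback).** Theorem 1.1 also holds for $\pm1$ observations with mean $A_{ij}$. The upper bound uses only subgaussian noise. The hard games have entries in $[-3/4,3/4]$, where the relative entropy between binary laws with means $a,b$ is at most $\frac{16}{7}(a-b)^2$.

## 5 Adaptation to Unknown Rank

The solver's cost is logarithmic in $R$, so repeatedly squaring a guess for $R$ loses only a constant factor.

**Corollary 5.1 (Optimal adaptation).** *For $0<\varepsilon\le1/8$ and $0<\delta\le1/4$, one policy, given only $n,m,\varepsilon,\delta$, is correct on every $A\in[-1,1]^{n\times m}$. Its expected cost is*

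$$O\big(k\varepsilon^{-2}\log(h_A/\delta)\big),\qquad h_A=h(\max\{1,\operatorname{rank}(A)\}).$$

Appendix E gives the proof. It uses the propose-and-verify scheme of Anonymous (2026), with our solver as the proposal.

## 6 Related Work

**Noisy equilibrium learning.** The closest work is Anonymous (2026). Our lower bound borrows its opposite row pairs, its decoding of arbitrary equilibria and its sharing of the error budget. We add replicated rows and a different set of columns to control the rank. Its upper bounds build a low-rank surrogate from selected rows and columns, which our solver does not need. Maiti et al. (2023) and Jiang & Zhang (2026) study instance-dependent guarantees. Results for exact matrix–vector products (Karmarkar et al., 2026; Tsuchiya, 2026) concern a different oracle.

**Sampling and working sets.** Solving a sampled problem and then adding violated constraints is the method of Clarkson (1995). Growing both players' action sets is the double-oracle method of McMahan et al. (2003). We also use the sampling argument of Gärtner & Welzl (2001), barycentric spanners (Awerbuch & Kleinberg, 2008), sparse strategies (Lipton & Young, 1994) and the cumulative-sum test of Page (1954). The base case is a noisy form of the algorithm of Grigoriadis & Khachiyan (1995).

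**Aggregation.** Aden-Ali et al. (2024) showed that the common errors of two independent consistent classifiers carry no logarithmic factor. Lemma D.2 adapts their argument. Radon points were used for aggregation by Clarkson et al. (1996) and Kamp et al. (2017), and Bousquet et al. (2020) used Helly-type aggregation to remove a logarithm in proper learning. In our setting, the linear dependence that defines a Radon point is itself unknown. Lemma C.1 learns it at a cost linear in the number of actions.

## 7 Conclusion

The minimax cost of equilibrium discovery is the verification bound with $\log(1/\delta)$ replaced by $\log(h/\delta)$. This holds uniformly in the dimensions, rank, accuracy and confidence.

Our result counts queries. Its constants are large, and we make no running-time claim. It also concerns exact rank, so it does not subsume the perturbation guarantees of Anonymous (2026) near rank-one and skew rank-two games. Whether approximate rank obeys the same law remains open.

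## References

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024. arXiv:2403.08831.

Anonymous. From verification to discovery: The query complexity of equilibrium certification. Submission to ICLR 2027, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020. arXiv:2005.11818.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

K. L. Clarkson, D. Eppstein, G. L. Miller, C. Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. *Int. J. Comput. Geom. Appl.*, 1996.

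E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

J. Jiang and M. Zhang. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513, 2026.

M. Kamp, M. Boley, O. Missura, and T. Gärtner. Effective parallelisation for machine learning. *NeurIPS*, 2017.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

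R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

A. Maiti. Open problem: Optimal instance-dependent sample complexity for finding Nash equilibrium in two player zero-sum matrix games. *COLT*, 2025.

A. Maiti, K. Jamieson, and L. Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. *AISTATS*, 2023.

H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

T. Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.

## A Probability and Geometric Tools

Every subroutine uses fresh observations and fresh randomness. Its guarantee is conditional on the history at the time of the call.

By Hoeffding's lemma, the error $Z$ of a gain sample satisfies $\mathbb E[e^{\lambda Z}\mid\text{past}]\le e^{\lambda^2}$. Hence any $N$ successive samples, even at adaptively chosen points, satisfy

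$$\mathbb P\big(|Z_1+\dots+Z_N|>u\big)\le2\exp\big(-u^2/(4N)\big). \tag{1}$$

A *spanner* of a finite family of vectors is a subfamily that is a basis of its span and has maximum volume among such bases. Ties are broken by a fixed rule. By Cramer's rule, every member of the family is a combination of the spanner with coefficients in $[-1,1]$.

**Lemma A.1 (Base solver).** *For $0<\xi\le1$ and $0<\alpha\le1/2$, a procedure with query cap $O(k\xi^{-2}\log(k/\alpha))$ returns, on any game, a point whose gains are all at most $\xi$ with probability at least $1-\alpha$.*

*Proof.* Put $\lambda=\xi/6$ and $T=\lceil C'\xi^{-2}\log(k/\alpha)\rceil$ for a large constant $C'$. In round $t\le T$, use

$$x_{t,i}\propto\exp\Big(\lambda\sum_{s<t}X_{s,i}\Big),\qquad y_{t,j}\propto\exp\Big(-\lambda\sum_{s<t}Y_{s,j}\Big).$$

Then draw independent one-query samples $X_{t,i}$ of every $(Ay_t)_i$ and $Y_{t,j}$ of every $(x_t^\top A)_j$. Let

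$$\Phi_t=\sum_{i,j}\exp\Big(\lambda\sum_{s\le t}(X_{s,i}-Y_{s,j})\Big).$$

The noise bound and Hoeffding's lemma give

$$\mathbb E[\Phi_t/\Phi_{t-1}\mid\text{past}]\le e^{2\lambda^2}\sum_ix_{t,i}e^{\lambda(Ay_t)_i}\sum_jy_{t,j}e^{-\lambda(x_t^\top A)_j}\le e^{3\lambda^2},$$

since the first-order terms $\pm\lambda x_t^\top Ay_t$ cancel. Let bars denote time averages. By Markov's inequality, with probability at least $1-\alpha/2$,

$$\max_i\bar X_i-\min_j\bar Y_j\le3\lambda+\frac{\log(2nm/\alpha)}{\lambda T}\le\xi .$$

By (1), with probability at least $1-\alpha/2$, every $\bar X_i$ is within $\xi/2$ of $(A\bar y)_i$ and every $\bar Y_j$ is within $\xi/2$ of $(\bar x^\top A)_j$.

Let $v$ be the midpoint of $\max_i\bar X_i$ and $\min_j\bar Y_j$. On both events, all gains at $(\bar x,\bar y,v)$ are at most $\xi$. If $v\notin[-1,1]$, clip it. This makes one player's gains nonpositive and decreases the other's. ∎

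## B Proof of the Lower Bound

Replacing $A$ by $-A^\top$ if necessary, assume $n\ge m$. Then $n\ge2$ and $n\ge k/2$. Put $\gamma=3\varepsilon\le3/8$.

Fix an integer $1\le s\le n/2$ and a matrix $U\in[-3/8,3/8]^{s\times m}$. Let $w=\lfloor n/(2s)\rfloor$, so $sw\ge n/4$. Index $2sw$ rows by $(i,\sigma,l)\in[s]\times\{\pm1\}\times[w]$. Call $i$ the *group* and $\sigma$ the *sign* of such a row.

A *marking* $\omega$ marks at most one row in each group. Define

$$A^\omega_{(i,\sigma,l),j}=\sigma U_{ij}+\begin{cases}\gamma&\text{if the row is marked},\\-\gamma&\text{otherwise}.\end{cases}$$

All remaining rows are constant, equal to $-\gamma$. The entries lie in $[-3/4,3/4]$, and $\operatorname{rank}(A^\omega)\le\operatorname{rank}(U)+1$.

Call $U$ *decodable* if there is a map $D:\Delta_n\times\Delta_m\to\{\pm1\}^s$ with the following property. For every $\omega$, every $\varepsilon$-equilibrium $(x,y)$ of $A^\omega$, and every marked group $i$, the value $D_i(x,y)$ is the sign of the marked row.

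**Lemma B.1 (Information bound).** *If $U$ is decodable, every policy correct on all the games $A^\omega$ has worst-case expected cost $M\ge cn\varepsilon^{-2}\log(s/\delta)$ on them.*

*Proof.* Assume $M<\infty$. Let $\nu$ be the prior under which the groups are independent, and each is unmarked with probability $1/2$ and otherwise has a uniformly chosen marked row. Write $P_\omega$ and $\mathbb E_\omega$ for probability and expectation when the policy runs on $A^\omega$.

For a marked group $i$, let $\omega^{-i}$ be $\omega$ with that mark erased. Let $E_i(\omega)$ be the event that the decoded output disagrees with $\omega$ in group $i$ and agrees in every other marked group. Write $\mathrm{Av}$ for the average over uniform $i\in[s]$ and over $\omega\sim\nu$ conditioned on group $i$ being marked.

For fixed $\omega$, the events $E_i(\omega)$ are disjoint errors. Conditioning on a mark doubles the prior weights, so

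$$\mathrm{Av}\,P_\omega(E_i(\omega))\le q:=\delta\min\{1,2/s\}\le1/4 .$$

Under $\omega^{-i}$, the other marked groups are all decoded correctly with probability at least $3/4$. The erased sign is uniform and independent of $(i,\omega^{-i})$. Therefore

$$\mathrm{Av}\,P_{\omega^{-i}}(E_i(\omega))\ge3/8 .$$

The two games differ by $2\gamma$ on one row. Let $N_{\omega_i}$ count the queries to that row. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives

$$2\gamma^2\,\mathbb E_{\omega^{-i}}N_{\omega_i}\ge\mathrm{kl}\big(P_{\omega^{-i}}(E_i(\omega)),\,P_\omega(E_i(\omega))\big),$$

where $\mathrm{kl}$ is binary relative entropy.

Let $G_i$ count the queries to group $i$. The erased row is uniform among $2w$ rows, and $\omega^{-i}$ has law $\nu$ conditioned on group $i$ being unmarked. Hence

$$\mathrm{Av}\,\mathbb E_{\omega^{-i}}N_{\omega_i}=\frac1{2w}\cdot\frac2s\,\mathbb E_{\omega\sim\nu}\sum_{i\text{ unmarked}}\mathbb E_\omega G_i\le\frac M{sw}\le\frac{4M}n .$$

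Joint convexity and monotonicity of $\mathrm{kl}$ yield $72\varepsilon^2M/n\ge\mathrm{kl}(3/8,q)$.

The ratio $\mathrm{kl}(3/8,q)/\log(1/q)$ is positive and continuous on $(0,1/4]$ and tends to $3/8$ at zero. It is therefore bounded below by a positive constant. Finally, $1/q\ge s/(2\delta)\ge\sqrt{s/\delta}$. ∎

**Lemma B.2 (Decodable matrices).** *The zero matrix with $s=1$ is decodable. A decodable $U$ also exists whenever $s=tb\le n/2$ for positive integers with $t\le1/(8\varepsilon)$ and $t2^b\le m$.*

*Proof.* If $s=1$ and $U=0$, the marked row beats every other row by $6\varepsilon$. An $\varepsilon$-equilibrium gives it mass at least $5/6$ and so identifies it.

For the second claim, split $[s]$ into $t$ blocks of length $b$. For each block and each pattern in $\{\pm1\}^b$, give $U$ a column equal to $t\gamma$ times the pattern on that block and zero elsewhere. Make any remaining columns zero. The entries are admissible because $t\gamma\le3/8$.

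Every vector in $\{\pm\gamma\}^s$ is an average of $t$ of these columns. Choose such a vector $Uy^*$ whose sign in each marked group is opposite to the mark. Every row pays at most zero against $y^*$, so the value of $A^\omega$ is at most zero.

Every $\varepsilon$-equilibrium therefore has $\max_a(A^\omega y)_a\le2\varepsilon$. For a marked row $(i,\sigma,l)$, this gives $\sigma(Uy)_i\le-\varepsilon$. Thus $D_i=-\operatorname{sign}((Uy)_i)$ is a decoder. ∎

*Proof of Theorem 3.1.* For $r=1$, apply Lemma B.1 with $s=1$ and $U=0$. For $r\ge2$, put

$$s_1=\min\{\lfloor r/2\rfloor,\lfloor\log_2m\rfloor\},\qquad s_2=\min\{\lfloor r/2\rfloor,\lfloor1/(8\varepsilon)\rfloor\}.$$

Since $r\le m\le n$, Lemma B.2 applies with $(t,b)=(1,s_1)$ and with $(t,b)=(s_2,1)$. Both families have rank at most $\lfloor r/2\rfloor+1\le r$. For $s=\max\{s_1,s_2\}$,

$$h\le\min\{r,\log(em)\}\cdot\min\{r,1/\varepsilon\}\le3s_1\cdot16s_2\le48s^2 .$$

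Hence $h/\delta\le(s/\delta)^4$, and Lemma B.1 completes the proof. ∎

## C Learning a Linear Dependence from Noisy Samples

For an integer $L\ge2$, let

$$\mathcal U=\Big\{u\in\mathbb R^L:\ \sum_lu_l=0,\ \|u\|_1=2\Big\}.$$

The positive and negative parts $u^+,u^-$ of any $u\in\mathcal U$ are probability vectors with disjoint supports.

**Lemma C.1 (Approximate null vector).** *Let $(c_a)_{a\in S}$ be unknown vectors in $\mathbb R^L$ whose coordinates can be sampled with errors satisfying (1). For $0<\tau\le1$ and $0<\alpha\le1/2$, there is a procedure that always returns some $u\in\mathcal U$ after at most*

$$C_0|S|L^5\tau^{-2}\log(L/\alpha)$$

*samples, where $C_0$ is universal. If some $u^*\in\mathcal U$ is orthogonal to every $c_a$, then $\max_a|\langle c_a,u\rangle|\le\tau$ with probability at least $1-\alpha$.*

*Proof.* We use induction on $N=|S|$. If $N=0$, return any $u\in\mathcal U$. Otherwise put

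$$Q=16L^4,\qquad\zeta=\tau/(8L^2),\qquad b=\alpha/(8LQ).$$

Estimate each coordinate of each vector from $\lceil4\zeta^{-2}\log(2L/b)\rceil$ samples. This costs at most $C_1NL^5\tau^{-2}\log(L/\alpha)$ for a universal $C_1$. Call $a$ *accurate* if $\|\hat c_a-c_a\|_\infty\le\zeta$. By (1), each $a$ is inaccurate with probability at most $b$.

**Small families.** If $N<LQ$, return a minimizer of $\max_a|\langle\hat c_a,u\rangle|$ over $\mathcal U$. With probability at least $1-\alpha$, all vectors are accurate. Comparison with $u^*$ then bounds the true maximum by $4\zeta\le\tau$.

**Large families.** Otherwise let $q=\lfloor N/(LQ)\rfloor\ge N/(2LQ)$. Successively remove sets $B_1,\dots,B_q$ from $S$, each a spanner of the estimated vectors still remaining. Their union $S'$ has size at most $N/Q$. Return the result of the recursive call on $S'$ with parameters $\tau'=\tau/(2L^2)$ and $\alpha/2$.

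With $C_0=2C_1$, that call costs at most

$$2C_1\frac NQL^5\cdot4L^4\tau^{-2}\cdot2\log(L/\alpha)=C_1NL^5\tau^{-2}\log(L/\alpha).$$

This proves the cap.

For correctness, fix a spanner $B^*$ of the true vectors. It contains an inaccurate member with probability at most $Lb\le\alpha/4$. By Markov's inequality, at least $q$ vectors are inaccurate with probability at most $Nb/q\le\alpha/4$. The recursive call fails with probability at most $\alpha/2$.

Outside these events, some $B_j$ is entirely accurate. If $a\in B^*\setminus S'$, then $\hat c_a$ is a combination of the at most $L$ estimated vectors in $B_j$ with coefficients in $[-1,1]$. Therefore

$$|\langle c_a,u\rangle|\le2\zeta+L(\tau'+2\zeta)\le\tau/L .$$

The same bound is immediate for $a\in B^*\cap S'$. Expanding any $c_a$ in $B^*$ gives $|\langle c_a,u\rangle|\le\tau$. ∎

## D Proof of the Upper Bound

We define $\mathsf{Solve}$ and prove Theorem 4.1 by induction on $k$, simultaneously for all $\xi$ and $R$. Throughout, $R\ge R_0$ is sufficiently large. The procedures and their query caps apply to every game. Probability guarantees assume (H).

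If $k\le R^{100}$, use Lemma A.1 with $\alpha=1/R$. Its cost is $O(k\xi^{-2}\log R)$. From now on let $k>R^{100}$.

### D.1 Parameters and Recursive Calls

Set

$$\theta=\xi/12,\qquad L=R^2,\qquad J=\min\{L,\lceil4/\theta\rceil\},$$

$$p=R^{-20},\qquad\beta=R^{-10},\qquad K=R^{61},\qquad\eta=R^{-80}.$$

Then $JLK\le R^{65}\le pk$. We use the following terms.

- A *violator* of $z$ is an action with $g_a(z)>3\theta$.
- A *$p$-sample* includes each action independently with probability $p$.
- A set of actions is *small* if it has at most $7pk$ members.
- The *coarse case* is $L\theta\ge4$, and the *fine case* is $L\theta<4$.

In the fine case, $J=L$ and $\xi^{-1}>R^2/48>R$. Thus (H) forces $\operatorname{rank}(A)\le R$, and the forms $g_a$ span a space of dimension at most $2R+1\le L-2$.

Let $W_0$ contain the first row and the first column. If $\mu\le\sqrt k$, let it also contain all actions of a player who has $\mu$ actions. Then $|W_0|\le\sqrt k+2\le pk$. Every working set below contains $W_0$.

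For small $S\supseteq W_0$, let $\mathsf{Sub}(S)$ run $\mathsf{Solve}(A_S,\theta,R^{10})$ on the subgame with action set $S$ and pad the strategies with zeros. If $S$ is not small, $\mathsf{Sub}(S)$ returns a fixed point without queries.

The subgame has fewer than $k$ actions. At accuracy $\theta$, its left side in (H) is at most $12R\le R^{10}$. By induction, for small $S$, the output has $g_a\le\theta$ on all of $S$ with probability at least $1-\beta$.

### D.2 Independent Solutions Share Few Violators

**Lemma D.1 (Counting violation patterns).** *For each nonempty $I\subseteq\mathcal A\setminus W_0$, there is a family $\mathcal T_I$ of subsets of $I$, containing $\varnothing$, with $\log|\mathcal T_I|\le R^3\log(e|I|)$ and the following property. For every point $z$, some $T\in\mathcal T_I$ satisfies*

$$\{a\in I:g_a(z)>2\theta\}\subseteq T\subseteq\{a\in I:g_a(z)>\theta\}.$$

*Proof.* Suppose first that $\operatorname{rank}(A)\le R$. The sets $\{a\in I:g_a(z)>\theta\}$ are cut out by halfspaces from $|I|$ vectors in dimension at most $2R+1$. By the Sauer–Shelah lemma, halfspaces cut out at most $(|I|+1)^{2R+2}$ sets, including the empty set.

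Otherwise, (H) gives $\xi^{-1}\log(e\mu)\le R$. Let $t=\lceil32\theta^{-2}\log(4|I|)\rceil$. Replace $x$ and $y$ by empirical distributions of $t$ independent draws. By Hoeffding's inequality, with positive probability this changes every gain in $I$ by at most $\theta/4$. Round $v$ to within $\theta/4$ on a fixed grid of at most $5/\theta$ values. For the resulting point $z'$, the set $T=\{a\in I:g_a(z')>3\theta/2\}$ satisfies both inclusions.

If $\mu\le\sqrt k$, the gains in $I$ depend only on $v'$ and a strategy over $\mu$ actions, by the choice of $W_0$. If $\mu>\sqrt k$, then $nm\le\mu^3$. In either case, at most $1+5\mu^{3t}/\theta$ sets are needed. The logarithm of this number is

$$O\big(\xi^{-2}\log(e\mu)\log(e|I|)\big)=O\big(R^2\log(e|I|)\big),$$

which suffices for large $R$. ∎

**Lemma D.2 (Second moment).** *Fix $W\supseteq W_0$. Draw a $p$-sample $S$ and let $z=\mathsf{Sub}(W\cup S)$. Put $F=\{a:g_a(z)>2\theta\}$ if all gains on $W\cup S$ are at most $\theta$, and $F=\varnothing$ otherwise. Then*

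$$\sum_a\mathbb P(a\in F)^2\le6R^6/p^2 .$$

*Proof.* The set $F$ never meets $W_0$. For nonempty $I\subseteq\mathcal A\setminus W_0$, Lemma D.1 shows that $F\cap I$ is always contained in a member of $\mathcal T_I$ that is disjoint from $S$. Hence

$$\mathbb E\,e^{p|F\cap I|}\le\sum_{T\in\mathcal T_I}e^{p|T|}(1-p)^{|T|}\le|\mathcal T_I|.$$

Jensen's inequality gives $\mathbb E|F\cap I|\le(R^3/p)\log(e|I|)$.

Take $I$ to be the $j$ actions outside $W_0$ with the largest probabilities $\mathbb P(a\in F)$. The $j$th largest probability is then at most $(R^3/p)\log(ej)/j$. The claim follows from $\sum_{j\ge1}(\log(ej)/j)^2<6$. ∎

### D.3 Merging Points

In the fine case, let $\mathrm{cl}(S)$ be the set of actions $a$ for which $g_a=\sum_{b\in S}\lambda_bg_b$ with $\|\lambda\|_1\le L$. In the coarse case, let $\mathrm{cl}(S)=\mathcal A$. In both cases $S\subseteq\mathrm{cl}(S)$. This set is used only in the analysis.

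**Lemma D.3 (A sample covers almost all actions).** *A $p$-sample $S$ satisfies $\mathbb E|\mathcal A\setminus\mathrm{cl}(S)|\le L/p$.*

*Proof.* Only the fine case needs an argument. Let $B(S)$ be the spanner of $(g_b)_{b\in S}$, so $|B(S)|\le L$. If $a\notin B(S\cup\{a\})$, that spanner lies in $S$, and thus $a\in\mathrm{cl}(S)$. The set $S\cup\{a\}$ has the law of $S$ conditioned on containing $a$. Therefore

$$\mathbb P(a\notin\mathrm{cl}(S))\le\mathbb P\big(a\in B(S\cup\{a\})\big)=\mathbb P(a\in B(S))/p .$$

Sum over $a$. ∎

Write $\max^{(2)}$ for the second-largest entry of a list, counted with multiplicity.

**Lemma D.4 (Merge).** *There is a procedure $\mathsf{Merge}(z_1,\dots,z_L;S)$ that always returns a convex combination $z$ of its input points after at most $7pkR^{15}\theta^{-2}$ queries. If $S$ is small, then with probability at least $1-\beta$,*

$$g_a(z)\le{\max_l}^{(2)}g_a(z_l)+\theta\qquad\text{for all }a\in\mathrm{cl}(S). \tag{2}$$

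*Proof.* If $S$ is not small, return $z_1$. In the coarse case, return the plain average. Gains lie in $[-2,2]$, so their average exceeds their second-largest value by at most $4/L\le\theta$.

In the fine case, put $c_a=(g_a(z_1),\dots,g_a(z_L))$. Together with the all-ones vector, these vectors span a space of dimension at most $L-1$. Some $u^*\in\mathcal U$ is therefore orthogonal to all of them.

Apply Lemma C.1 to $S$ with $\tau=\theta/L$ and $\alpha=\beta$, and return $z=\sum_lu_l^+z_l$. The cost is at most $12C_0|S|R^{14}\theta^{-2}\log R$, which is within the stated cap for large $R$.

On success, every $a\in\mathrm{cl}(S)$ satisfies $|\langle c_a,u\rangle|\le\theta$. Hence

$$g_a(z)=\langle c_a,u^+\rangle\le\min\{\langle c_a,u^+\rangle,\langle c_a,u^-\rangle\}+\theta .$$

Fix a largest coordinate of $c_a$. One of the probability vectors $u^+,u^-$ vanishes there, which proves (2). ∎

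### D.4 Few Violators

The procedure $\mathsf{Few}(W)$ draws independent $p$-samples $S_0,\dots,S_L$. It computes $z_l=\mathsf{Sub}(W\cup S_l)$ for $l=1,\dots,L$ and returns $\mathsf{Merge}(z_1,\dots,z_L;S_0)$.

**Lemma D.5.** *If $|W|\le5pk$, then with probability at least $1-2L\beta$, the output of $\mathsf{Few}(W)$ has at most $K$ violators, none of them in $W$.*

*Proof.* Define $F_1,\dots,F_L$ as in Lemma D.2. These sets are independent and identically distributed. Let

$$X=(\mathcal A\setminus\mathrm{cl}(S_0))\cup\bigcup_{l<l'}(F_l\cap F_{l'}).$$

Lemmas D.2 and D.3 give

$$\mathbb E|X|\le L/p+3L^2R^6/p^2\le R^{51}=\beta K .$$

Thus $|X|\le K$ except with probability $\beta$.

By a Chernoff bound, all samples have size at most $2pk$ except with probability $(L+1)e^{-pk/3}\le\beta$. In that event, every set passed to $\mathsf{Sub}$ or $\mathsf{Merge}$ is small. The probability that one of these $L+1$ calls receives a small set and fails is at most $(L+1)\beta$. The total failure probability is at most $(L+3)\beta\le2L\beta$.

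Outside these events, an action in $W$ has gain at most $\theta$ at every $z_l$, and hence at the output. An action outside $X$ has gain above $2\theta$ at no more than one $z_l$. By (2), its output gain is at most $3\theta$. ∎

### D.5 Moderate Violations

In the coarse case, define $\mathsf{Tame}(W)=\mathsf{Few}(W)$. In the fine case, $\mathsf{Tame}(W)$ starts with a local copy $W'=W$ and repeats the following for $l=1,\dots,L$.

1. Compute $z_l=\mathsf{Few}(W')$.
2. Estimate $g_a(z_l)$ for every $a\in\mathcal A$ from $N_1=\lceil4(L\theta)^{-2}\log(2/\eta)\rceil$ samples.
3. Add to $W'$ every action whose estimate exceeds $2L\theta$.

It then returns $\mathsf{Merge}(z_1,\dots,z_L;W')$.

**Lemma D.6.** *If $|W|\le3pk$, then with probability at least $1-3L^2\beta$, the output of $\mathsf{Tame}(W)$ has at most $LK$ violators, none of them in $W$, and all its gains are at most $4J\theta$.*

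*Proof.* In the coarse case $J\theta\ge4$, so Lemma D.5 suffices.

In the fine case, call an estimate *bad* if its error exceeds $L\theta$ in absolute value. By (1), this has conditional probability at most $\eta$. Exclude the following events.

- A call to $\mathsf{Few}$ with $|W'|\le5pk$ fails. This has probability at most $2L^2\beta$.
- Some $z_l$ has at most $K$ violators, and one of them receives a bad estimate in round $l$. This has probability at most $LK\eta\le\beta$.
- More than $pk$ actions ever receive a bad estimate. By Markov's inequality, this has probability at most $L\eta/p\le\beta$.
- The final $\mathsf{Merge}$ receives a small set and fails. This has probability at most $\beta$.

An added action is either a current violator or has a bad estimate. Induction on the rounds therefore gives $|W'|\le3pk+LK+pk\le5pk$ throughout, and every call succeeds. A violator of a convex combination must be a violator of one of its points. This proves the first two claims.

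If $g_a(z_l)\le3L\theta$ for every $l$, the output satisfies the same bound. Otherwise, consider the first $l$ with $g_a(z_l)>3L\theta$. Then $a$ is a violator of $z_l$, so its estimate is not bad and it joins $W'$. It is a violator of no later point. Its second-largest gain is thus at most $3L\theta$. Since $a\in W'$, inequality (2) bounds its output gain by $3L\theta+\theta\le4J\theta$. ∎

### D.6 Cumulative Screening

The procedure $\mathsf{Solve}(A,\xi,R)$ starts with $W=W_0$ and repeats the following for $t=1,\dots,J$.

1. Compute $z_t=\mathsf{Tame}(W)$.
2. For every $a\in\mathcal A$, let $\hat g_{a,t}$ be the mean of $N_2=\lceil4J^{-1}\theta^{-2}\log(2/\eta)\rceil$ samples of $g_a(z_t)$.
3. Add $a$ to $W$ if $\sum_{u=s}^t\hat g_{a,u}>4J\theta$ for some $s\le t$.

It returns $\bar z=J^{-1}\sum_tz_t$.

**Accurate sums.** For $s\le t$, call $(a,s,t)$ *bad* if

$$\Big|\sum_{u=s}^t\big(\hat g_{a,u}-g_a(z_u)\big)\Big|>J\theta .$$

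Condition on the history through the choice of $z_s$. The displayed sum is $1/N_2$ times a sum of at most $JN_2$ later sample errors. By (1), which permits the later points to be adaptive, the triple is bad with conditional probability at most $2e^{-JN_2\theta^2/4}\le\eta$. The violators of $z_s$ are already determined by this history.

Exclude the following events, whose probabilities sum to less than $1/R$.

- A call to $\mathsf{Tame}$ with $|W|\le3pk$ fails. This has probability at most $3JL^2\beta\le3R^{-4}$.
- Some $z_s$ has at most $LK$ violators, and $(a,s,t)$ is bad for one such violator $a$ and some $t$. This has probability at most $J^2LK\eta\le R^{-13}$.
- More than $pk$ actions occur in bad triples. By Markov's inequality, this has probability at most $J^2\eta/p\le R^{-56}$.

**The working set stays small.** Suppose an action has not yet been a violator and occurs in no bad triple. All its estimated interval sums are at most $3J\theta+J\theta$, so it is not added. Induction on the rounds gives

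$$|W|\le|W_0|+JLK+pk\le3pk$$

throughout. Every call to $\mathsf{Tame}$ therefore succeeds.

**Every final gain is small.** Fix an action $a$. If it is never a violator, then $g_a(\bar z)\le3\theta$.

Otherwise, let $s$ be the first round in which it is a violator. By Lemma D.6, it is not in $W$ at the start of that round. Let $t\ge s$ be the round in which it is added, with $t=J+1$ if it never is. Its total gain splits into three parts.

- Rounds $s,\dots,t-1$ contribute at most $5J\theta$. If this interval is nonempty, its estimated sum is at most $4J\theta$, and $(a,s,t-1)$ is not bad.
- Round $t$, if it exists, contributes at most $4J\theta$ by Lemma D.6.
- Each round before $s$ or after $t$ contributes at most $3\theta$.

The total is at most $12J\theta$. Hence $g_a(\bar z)\le12\theta=\xi$.

### D.7 Query Accounting

The following bounds hold on every run and for every game.

The scans in $\mathsf{Solve}$ cost

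$$kJN_2\le k\big(4\theta^{-2}\log(2/\eta)+J\big),\qquad\text{where }J\le5/\theta .$$

The scans in $\mathsf{Tame}$ occur only in the fine case, where $J=L<4/\theta$. Together they cost

$$kJLN_1\le k\theta^{-2}\big(4\log(2/\eta)+16\big).$$

There are at most $J(L+1)\le2R^4$ calls to $\mathsf{Merge}$. Their total cost is at most $14k\theta^{-2}/R$. All nonrecursive queries therefore number at most $C_2k\xi^{-2}\log R$ for a universal $C_2$.

There are at most $JL^2\le R^6$ calls to $\mathsf{Sub}$. By induction, they cost at most

$$R^6\cdot C(7pk)\theta^{-2}\log(R^{10})=10080R^{-14}\cdot Ck\xi^{-2}\log R\le\tfrac12Ck\xi^{-2}\log R .$$

Choose $C\ge2C_2$ and large enough for the base case. This closes the induction and proves Theorem 4.1. ∎

## E Proof of Adaptation

*Proof of Corollary 5.1.* Put $\bar R=\lceil\max\{R_0,8,1/\delta\}\rceil$ and $R^{(j)}=\bar R^{\,2^j}$ for $j\ge0$. At stage $j$, run $\mathsf{Solve}(A,\varepsilon/8,R^{(j)})$. Test its strategy pair by Lemma 2.1 with $\alpha_j=1/(2R^{(j)})$, and return the first accepted pair.

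On every game, the probability of accepting an incorrect pair is at most $\sum_j\alpha_j\le1/\bar R\le\delta$. Stage $j$ has a deterministic cap of order $k\varepsilon^{-2}2^j\log\bar R$.

Let $j_*$ be the first index with $R^{(j_*)}\ge8h_A$. Condition (H) holds at every stage $j\ge j_*$. A successful proposal then has gap at most $\varepsilon/4$. Each such stage, once reached, therefore stops with probability at least $1-2/R^{(j)}\ge3/4$.

The policy stops almost surely, and its expected cost is at most a constant times

$$k\varepsilon^{-2}\log\bar R\,\Big(\sum_{j\le j_*}2^j+\sum_{j>j_*}2^j4^{-(j-j_*)}\Big)=O\big(k\varepsilon^{-2}\log R^{(j_*)}\big).$$

Finally, $R^{(j_*)}\le\max\{\bar R,(8h_A)^2\}$, so $\log R^{(j_*)}=O(\log(h_A/\delta))$. ∎
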